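# Escaping Saddle Points with Subgradients: Linear Dimension Dependence Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order stationary points of a Lipschitz, weakly convex function can be found with a number of subgradients that does not depend on the dimension $d$. This paper determines the cost of second-order stationarity: up to logarithms, it is linear in $d$. For the upper bound we adapt stochastic cubic regularization (Tripuraneni et al., 2018) to functions that have no Hessian. The resulting method finds a Goldstein second-order stationary point of the Moreau envelope with $\tilde O(d\epsilon^{-7})$ subgradients, and it also has a guarantee for arbitrary Lipschitz functions. For the lower bound we show that every randomized algorithm needs $d/\log^5 d$ exact oracle calls at tolerance $\epsilon=\log^{-4}d$. Hence no algorithm has complexity $d^{1-c}\,\mathrm{poly}(1/\epsilon)$ for any $c>0$.

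## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is Lipschitz, nonconvex and nonsmooth, and is accessed through subgradients. We focus on *weakly convex* functions, for which $f+\frac\rho2\|\cdot\|^2$ is convex. The class contains every Lipschitz convex loss composed with a model that has a Lipschitz Jacobian. It is a standard setting for robust phase retrieval, robust low-rank recovery and worst-case risk minimization.

Stationarity in this class is measured through the Moreau envelope, which has a Lipschitz gradient. The subgradient method makes that gradient small in $O(\epsilon^{-4})$ steps in any dimension (Davis and Drusvyatskiy, 2019), but it may stop at a saddle point. When $f$ has a Lipschitz gradient and Hessian, excluding saddle points costs only a polylogarithmic factor in $d$ (Jin et al., 2017). The known subgradient methods for weakly convex functions pay a polynomial factor (Davis et al., 2022; Guan and So, 2026a). This raises the question: **How many subgradients does it take to escape a nonsmooth saddle point in high dimension?**

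We show that $\tilde\Theta(d)$ are necessary and sufficient, up to polynomial factors in the tolerance.

The algorithm starts from the idea behind stochastic cubic regularization (Tripuraneni et al., 2018). That method builds a submodel
$$g^\top\Delta+\tfrac12\Delta^\top B\Delta+\tfrac{L}{6}\|\Delta\|^3$$
from sampled derivatives and minimizes it with a gradient-based subsolver seeded by a small perturbation. Its analysis has two steps. Away from second-order stationary points the submodel can be made negative, and a decrease of the submodel forces a decrease of the objective. No function values are needed.

The second step relies on an $L$-Lipschitz Hessian. We recover it without that assumption by optimizing the submodel over the *law* of a Gaussian step and sampling the derivatives along the step. The submodel then equals the expected decrease exactly. Curvature is observed only through rank-one estimates made from single subgradients. We give a subsolver that pays for their variance on one side only, which costs a factor $d$ where the usual two-sided variance costs $d^2$.

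The lower bound hides a direction of negative curvature behind a random polytope. The Moreau envelope curves downward in that direction throughout a ball, yet the answers to $d/\log^5 d$ queries do not depend on the direction.

### 1.1 Related Work

#### 1.1.1 Smooth Objectives

Cubic regularization is due to Nesterov and Polyak (2006). Carmon and Duchi (2019) solved its subproblem by gradient descent, and Tripuraneni et al. (2018) made the method fully stochastic.

For functions whose gradient is Lipschitz but whose Hessian need not be continuous, Guan and So (2026a) and Lei et al. (2026) define Goldstein second-order stationarity. Both reach it by cubic regularization of a smoothed objective. Guan and So (2026b) prove hardness for deterministic algorithms. Guan and So (2026a) also conjecture that no dimension-free randomized algorithm exists in that smooth class. Our lower bound concerns the larger, weakly convex class.

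#### 1.1.2 Weakly Convex Objectives

Davis et al. (2022) assume that the envelope has a Lipschitz Hessian near its approximate critical points. With gradient tolerance $\epsilon$ and curvature tolerance $\gamma\gtrsim\epsilon$, their subgradient method uses $\tilde O(d\max\{\epsilon^{-6}\gamma^{-6},\gamma^{-18}\})$ queries. Their methods with stronger proximal oracles depend polylogarithmically on $d$. Guan and So (2026a) avoid the assumption by extending their Goldstein notion and algorithm through the envelope. We know of no earlier lower bound, polynomial in $d$, for randomized algorithms in this setting.

#### 1.1.3 Lipschitz Objectives

Zhang et al. (2020) gave dimension-free rates for first-order Goldstein stationarity. Cutkosky et al. (2023) obtained $O(\delta^{-1}\epsilon^{-3})$ with stochastic gradients, which is optimal even without noise (Kornowski, 2026). We borrow from Cutkosky et al. the device of querying at a random point of each step and choosing the steps by online learning.

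| Method | Function class | Queries |
|---|---|---|
| Davis et al. (2022) | weakly convex, envelope Hessian locally Lipschitz | $\tilde O(d\epsilon^{-18})$ |
| Guan and So (2026a) | Lipschitz gradient | $\tilde O(d^2\epsilon^{-9}+d^3\epsilon^{-7})$ |
| **Corollary 3** | weakly convex | $\tilde O(d\epsilon^{-7})$ |
| **Theorem 4** (lower bound) | weakly convex | $d/\log^5d$ at $\epsilon=\log^{-4}d$ |

*Table 1: Second-order guarantees with all tolerances equal to $\epsilon$.*

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The open ball is $\mathbb B(x,\delta)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

### 2.1 Assumptions

**Assumption 1.** The function $f$ is $G$-Lipschitz and $\rho$-weakly convex, and $f(x^0)-\inf f\le\Delta_f$.

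Fix $\mu=1/(2\rho)$. The Moreau envelope is
$$f_\mu(x)=\min_y\Big[f(y)+\frac{\|y-x\|^2}{2\mu}\Big],$$
and the minimizer is denoted $\operatorname{prox}(x)$. It is standard that $f_\mu$ is $G$-Lipschitz, that $f_\mu\le f$ with the same infimum, and that
$$\nabla f_\mu(x)=(x-\operatorname{prox}(x))/\mu\in\partial f(\operatorname{prox}(x))$$
is $2\rho$-Lipschitz (see Davis et al., 2022).

The algorithm itself needs less.

**Assumption 2.** The function $\varphi$ is $G$-Lipschitz and $\varphi(x^0)-\inf\varphi\le\Delta_f$. At almost every $x$, an oracle with fresh randomness returns $g(x)$ with $\mathbb E\|g(x)\|^2\le\sigma^2$ and $\|\mathbb Eg(x)-\nabla\varphi(x)\|\le\beta$. Here $\sigma\ge G$.

### 2.2 Second-Order Stationarity

For $\varphi$ with Lipschitz gradient, let $\partial^2_\delta\varphi(x)$ be the convex hull of the Clarke generalized Hessians at points within distance $\delta$ of $x$. We apply Definition 2.5 of Guan and So (2026a) to the envelope.

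**Definition 1.** A point $x$ is an *$(\epsilon,\gamma,\delta)$-second-order stationary point* of a weakly convex $f$ if
$$\|\nabla f_\mu(x)\|\le\epsilon\qquad\text{and}\qquad\min_{\|v\|=1}\ \max_{A\in\partial_\delta^2f_\mu(x)}v^\top Av\ge-\gamma .$$

For general Lipschitz functions we average distributional derivatives.

**Definition 2.** Let $\mathcal J_\delta\varphi(x)$ be the set of pairs $\big(-\int\varphi\nabla k,\ \int\varphi\nabla^2k\big)$, where $k$ ranges over smooth probability densities with compact support in $\mathbb B(x,\delta)$. The point $x$ is *$(\epsilon,\gamma,\delta)$-stationary on average* if some $(g,H)\in\mathcal J_\delta\varphi(x)$ has $\|g\|\le\epsilon$ and $H\succeq-\gamma I$.

If $\nabla\varphi$ is Lipschitz, these pairs are averages of gradients and Hessians, so $H\in\partial_\delta^2\varphi(x)$. Definition 2 then provides one matrix that serves every direction $v$ in Definition 1.

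## 3 Main Results

Set $a=\delta/2$ and $\nu=1/(dT)$. A step is Gaussian, with drift given by $b_t$ and covariance given by $W_t$. The radius $r$ limits its length, taking over the role of the cubic penalty.

> **Algorithm 1: Stochastic submodel minimization with Gaussian steps**
>
> For $k=0,\dots,T_{\rm out}-1$:
> 1. Set $x_0=x^k$, $b_1=0$ and $W_1=\nu I$.
> 2. For $t=1,\dots,T$:
>    - Draw independently $z\sim N(0,I)$, $s$ uniform on $[0,1]$, $u$ uniform in the unit ball, and $u'$ uniform on the unit sphere.
>    - Set $x_t=x_{t-1}+\frac rTb_t+\frac r{\sqrt T}W_t^{1/2}z$ and $y_t=x_{t-1}+\frac{sr}Tb_t+\frac{\sqrt s\,r}{\sqrt T}W_t^{1/2}z$.
>    - Set $g_t=g(y_t+au)$ and $M_t=\frac da\,g(y_t+au')\,u'^\top$.
>    - Set $(b_{t+1},W_{t+1})=\text{Subsolver}(b_t,W_t,g_t,M_t)$.
> 3. Set $x^{k+1}=x_T$.
>
> Output a uniformly random element of $x^0,\dots,x^{T_{\rm out}-1}$.

**Theorem 1.** *Suppose Assumption 2 holds. Let $\bar\epsilon=\min\{\epsilon,\gamma\delta,G\}$ and $\iota=C\log(2d\sigma/\bar\epsilon)$, and suppose $\beta\le\bar\epsilon/(Cd\iota)$. For suitable $r$, $T$ and $T_{\rm out}$, Algorithm 1 makes*
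$$O\!\left(\frac{d\,\sigma^2(\Delta_f+G\delta)\,\iota^4}{\delta\,\bar\epsilon^{3}}\right)$$
*queries, and its output is $(\epsilon,\gamma,\delta)$-stationary on average with probability at least $9/10$.*

When $\gamma=\epsilon/\delta$ and $G\delta\le\Delta_f$, this is $\tilde O(d)$ times the optimal first-order rate.

### 3.1 The Subsolver

Let $\varsigma=\sigma\sqrt d/a$ and $\eta=1/(\varsigma\sqrt T)$.

> **Algorithm 2: Subsolver$(b,W,g,M)$**
> 1. Let $b^+$ be the projection of $b-g/(\sigma\sqrt T)$ onto the unit ball.
> 2. In an eigenbasis of $W$, with eigenvalues $w_i$, set
> $$X_{ij}=\eta\,\frac{w_i-w_j}{(w_i+w_j)\log(w_i/w_j)}\,M_{ij},$$
> reading the fraction as $1/2$ when $w_i=w_j$.
> 3. Set $W'=(I-X)W(I-X)^\top+XWX^\top$.
> 4. Return $b^+$ and $W^+=W'/\max\{1,\operatorname{tr}W'\}+\nu I$.

Every iterate satisfies $W_t\succeq\nu I$ and $\operatorname{tr}W_t\le2$. To first order, the update is matrix exponentiated gradient (Tsuda et al., 2005), and we use the same potential. Its product form resembles Oja's rule (Oja, 1982). What is new is that $M$ may be asymmetric and heavy-tailed, and that $\mathbb E MM^\top$ never enters the bound.

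**Lemma 2.** *Let $W\succeq\nu I$ with $\operatorname{tr}W\le2$, and let $W^\star\succeq0$ with $\operatorname{tr}W^\star\le1$. Put $\Psi(W)=\operatorname{tr}W-\langle W^\star,\log W\rangle$. If $\mathbb EM=H+E$ with $H$ symmetric, and $\mathbb EM^\top M\preceq\varsigma^2I$, then*
$$\mathbb E\Psi(W^+)\le\Psi(W)-\eta\langle H,W-W^\star\rangle+\eta^2\varsigma^2\Big(1+\log\frac2\nu\Big)+d\nu+4\eta\|E\|_F .$$

### 3.2 Weakly Convex Functions

We run Algorithm 1 on $f_\mu$, estimating its gradient from subgradients of $f$.

**Corollary 3.** *Suppose Assumption 1 holds. Let $\delta'=\min\{\delta,\epsilon/(4\rho)\}$ and $\bar\epsilon=\min\{\epsilon,\gamma\delta',G\}$. An $(\epsilon,\gamma,\delta)$-second-order stationary point can be found with probability at least $4/5$ using*
$$\tilde O\!\left(\frac{d\,G^2(\Delta_f+G\delta')}{\delta'\,\bar\epsilon^3}\right)$$
*subgradients of $f$.*

**Remark 1.** Under the additional assumption of Davis et al. (2022), take $\delta$ to be a small multiple of $\gamma$. The output then satisfies $\nabla^2f_\mu(x)\succeq-2\gamma I$. For $\epsilon\lesssim\gamma$ the cost is $\tilde O(d\epsilon^{-4}\gamma^{-3})$, which improves their bound.

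The factor $d$ cannot be removed. Call an oracle *local* if its answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. Such an oracle may return the exact value, the whole subdifferential and any higher derivatives that exist.

**Theorem 4.** *Let $d$ exceed an absolute constant, and let $\epsilon=\gamma=\delta=\log^{-4}d$. Consider any randomized algorithm that makes at most $d/\log^5d$ queries to a local oracle. There is a function satisfying Assumption 1, with $G=\rho=\Delta_f=1$ and $x^0=0$, on which the algorithm returns an $(\epsilon,\gamma,\delta)$-second-order stationary point with probability at most $1/10$.*

At this tolerance, Corollary 3 and Theorem 4 give complexity $\tilde\Theta(d)$, while first-order stationarity costs $\mathrm{polylog}(d)$.

## 4 Proof Sketch

### 4.1 Upper Bound

Let $F(x)=\mathbb E\varphi(x+au)$, with $u$ uniform in the unit ball. Fix one outer iteration, and let $\mathbb E_t$ condition on everything before the draws of step $t$. The submodel is
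$$m_t(b,W)=r\langle\mathbb E_t\nabla F(y_t),b\rangle+\frac{r^2}2\langle\mathbb E_t\nabla^2F(y_t),W\rangle .$$
Take $r=\delta/(12\sqrt\iota)$ and $\Gamma=\min\{\epsilon r,\gamma r^2/2\}$. As in Tripuraneni et al. (2018), two claims carry the argument.

**Claim 1.** If $x_0$ is not stationary on average, there is a pair with $\|b^\star\|\le1$, $W^\star\succeq0$ and $\operatorname{tr}W^\star\le1$, depending only on $x_0$, such that $\mathbb E\,m_t(b^\star,W^\star)\le-\Gamma/2$ for every $t$.

**Claim 2.** The submodel predicts the true change: $\mathbb E_t[F(x_t)-F(x_{t-1})]=m_t(b_t,W_t)/T$.

By Lemma 2, over $T=\tilde O(d\sigma^2/\bar\epsilon^2)$ steps the subsolver does nearly as well as $(b^\star,W^\star)$. An outer iteration that starts at a nonstationary point therefore lowers $F$ by $\Omega(\Gamma)$ in expectation. Since $F$ is bounded below, few iterations can start at such points.

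### 4.2 Lower Bound

Start from $-\|y\|^2/2$ plus an exact penalty for leaving a random polytope. The polytope has exponentially many facets and resembles the unit ball. The objective is concave along each face, and each query reveals at most one new facet.

Now choose a random unit vector $v$. Near faces that are not almost parallel to $v$, tilt the facets until they are exactly parallel to it. Every face then contains a direction close to $v$, so the envelope has negative curvature along $v$ throughout a ball.

It remains to show that the algorithm never sees a tilted facet. Within distance $\tilde O(d^{-1/2})$ of a query there are only $e^{o(d)}$ faces, each of codimension $o(d)$. A random $v$ is almost parallel to all of them, so no tilting occurs there.

Concealing a direction in a thin band is a familiar device (for example, Jin et al., 2018). Random polytopes of this kind go back at least to Nazarov (2003), and the use of a function that shields the hard instance recalls Bubeck et al. (2019). The new step is to keep negative curvature of the envelope at every point of the band.

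## 5 Conclusion

For weakly convex functions, second-order stationarity costs a factor $\tilde\Theta(d)$ that first-order stationarity does not, even with exact oracles. The upper bound holds for the stronger, single-matrix curvature condition, and the lower bound holds for the weaker, direction-by-direction one.

We have not matched the exponents of the tolerances. The hard instances do not satisfy the extra Hessian assumption of Davis et al. (2022), so the dimension dependence under that assumption remains open. Finally, our bounds count queries only. Algorithm 2 uses a $d\times d$ eigendecomposition at each step.

## A Proof of the Upper Bounds

### A.1 Set-Up and Notation

The gradient $\nabla F$ is the convolution of $\nabla\varphi$ with the normalized indicator of a ball. Differentiating the indicator as a distribution gives, for almost every $y$,
$$\nabla^2F(y)=\frac da\,\mathbb E\big[\nabla\varphi(y+au')\,u'^\top\big].$$
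For smooth $\varphi$ this is Proposition 3.3 of Guan and So (2026a). In particular, $\nabla F$ is $(Gd/a)$-Lipschitz.

Since $W_t\succ0$, the point $y_t$ and both query points have densities, so null sets can be ignored. Using $\mathbb Eu'u'^\top=I/d$,
$$\|\mathbb E_t[g_t-\nabla F(y_t)]\|\le\beta,\qquad\|\mathbb E_t[M_t-\nabla^2F(y_t)]\|_F\le\frac{d\beta}a,\qquad\mathbb E_tM_t^\top M_t\preceq\varsigma^2I.\tag{1}$$
We will also use $r\le a/2$ and $\Gamma\ge r\bar\epsilon/(24\sqrt\iota)$. Expectations within an outer iteration are conditional on its starting point $x_0$.

### A.2 Proof of Lemma 2

**Variance of $X$.** With $\omega=\log(w_i/w_j)$, twice the fraction in Algorithm 2 equals
$$\frac{\tanh(\omega/2)}{\omega/2}=\sum_{k\ge0}\frac8{(2k+1)^2\pi^2+\omega^2}.$$
This is a mixture of characteristic functions of Laplace laws, so it equals $\mathbb E_\theta e^{\mathrm i\theta\omega}$ for a real random variable $\theta$. Hence $X=\frac\eta2\mathbb E_\theta[W^{\mathrm i\theta}MW^{-\mathrm i\theta}]$. The matrices $W^{\mathrm i\theta}$ are unitary, so Jensen's inequality gives, for every fixed $z$,
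$$\mathbb E\|Xz\|^2\le\frac{\eta^2}4\,\mathbb E_\theta\mathbb E\|MW^{-\mathrm i\theta}z\|^2\le\frac{\eta^2\varsigma^2}4\|z\|^2.\tag{2}$$

**The trace.** We have $\operatorname{tr}W'=\operatorname{tr}W-\eta\langle M,W\rangle+2\operatorname{tr}(XWX^\top)$. By (2),
$$\mathbb E\operatorname{tr}W'\le\operatorname{tr}W-\eta\langle H,W\rangle+2\eta\|E\|_F+\eta^2\varsigma^2.\tag{3}$$

**The logarithm.** The matrix $W'$ is positive definite, because $(I-X)^\top z$ and $X^\top z$ cannot both vanish for $z\ne0$. Fix $t>0$, and put
$$R=(W+tI)^{-1},\qquad A=\big[(I-X)W^{1/2},\ XW^{1/2},\ \sqrt t\,I\big].$$
Since $AA^\top=W'+tI$,
$$z^\top(W'+tI)^{-1}z=\min\{\|\xi\|^2:A\xi=z\}.$$
Let $p=Rz$ and $q=RXWp$, and take $\xi=\big(W^{1/2}(p+q),\ W^{1/2}q,\ \sqrt t(p+q)\big)$. Then $A\xi=(W+tI)(p+q)-XWp=z$. Therefore
$$\begin{aligned}z^\top(W'+tI)^{-1}z&\le(p+q)^\top(W+tI)(p+q)+q^\top Wq\\&\le z^\top Rz+z^\top R(XW+WX^\top)Rz+\frac{2\|XWRz\|^2}{t+\nu}.\end{aligned}$$
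We insert this in the identity $\log W'-\log W=\int_0^\infty[R-(W'+tI)^{-1}]\,dt$.

In the eigenbasis of $W$,
$$\int_0^\infty R(XW+WX^\top)R\,dt=\eta\hat H,\qquad\hat H_{ij}=\frac{w_jM_{ij}+w_iM_{ji}}{w_i+w_j}.$$
Each entry of $\hat H$ is a convex combination of $M_{ij}$ and $M_{ji}$. As $H$ is symmetric, $\|\mathbb E\hat H-H\|_F\le\sqrt2\|E\|_F$.

For a unit vector $z$, (2) and $\|WR\|^2\le2/(2+t)$ bound the expected integral of the last term by
$$\frac{\eta^2\varsigma^2}2\int_0^\infty\frac{2\,dt}{(2+t)(t+\nu)}\le\eta^2\varsigma^2\log\frac2\nu .$$
Consequently,
$$\mathbb E\log W'\succeq\log W-\eta H-\Big(\sqrt2\,\eta\|E\|_F+\eta^2\varsigma^2\log\frac2\nu\Big)I.\tag{4}$$

**The last step.** If $S=\operatorname{tr}W'>1$, then $\Psi(W'/S)-\Psi(W')\le1-S+\log S\le0$. Adding $\nu I$ raises $\Psi$ by at most $d\nu$, because the logarithm is operator monotone. Together with (3) and (4), this proves the lemma. ∎

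### A.3 Proof of Claim 1

By assumption, the convex set $\mathcal J_\delta\varphi(x_0)$ is disjoint from the convex set $\{(g,H):\|g\|\le\epsilon,\ H\succeq-\gamma I\}$. Separating them gives a nonzero pair $(b^\star,W^\star)$, necessarily with $W^\star\succeq0$, such that
$$r\langle g,b^\star\rangle+\frac{r^2}2\langle H,W^\star\rangle\le-\epsilon r\|b^\star\|-\frac{\gamma r^2}2\operatorname{tr}W^\star\qquad\text{for all }(g,H)\in\mathcal J_\delta\varphi(x_0).$$
Scale the pair so that $\max\{\|b^\star\|,\operatorname{tr}W^\star\}=1$. The right side is then at most $-\Gamma$.

This is an inequality for the distributional derivatives of $\varphi$ on $\mathbb B(x_0,\delta)$, and convolution preserves it. Thus
$$r\langle\nabla F(y),b^\star\rangle+\frac{r^2}2\langle\nabla^2F(y),W^\star\rangle\le-\Gamma\quad\text{for almost every }y\in\mathbb B(x_0,a).$$
Outside this ball the left side is at most $2rGd$.

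It remains to show that $y_t$ rarely leaves the ball. The displacement $y_t-x_0$ consists of a drift of norm at most $r\le a/2$ and a sum $Y$ of at most $T$ conditionally centered Gaussian vectors. Each has covariance of trace at most $\tau=2r^2/T$. If $Z\sim N(0,\Sigma)$ and $\operatorname{tr}\Sigma\le\tau<V$, a Gaussian integral gives
$$\mathbb E\,e^{\|y+Z\|^2/(2V)}\le\Big(\frac V{V-\tau}\Big)^{1/2}e^{\|y\|^2/(2(V-\tau))}.$$
Applying this backward from $V=4r^2$ yields $\mathbb Ee^{\|Y\|^2/(8r^2)}\le\sqrt2$. Hence
$$\Pr(\|y_t-x_0\|\ge a)\le\sqrt2\,e^{-a^2/(32r^2)}\le\sqrt2\,e^{-\iota}.$$
So $\mathbb E\,m_t(b^\star,W^\star)\le-\Gamma+\sqrt2e^{-\iota}(\Gamma+2rGd)$, which is at most $-\Gamma/2$ by the choice of $\iota$. ∎

### A.4 Proof of Claim 2

For $\Sigma\succ0$, let $y(s)=x+sb+\sqrt s\,\Sigma^{1/2}z$. Since $\nabla F$ is Lipschitz, Gaussian integration by parts gives, for $s>0$,
$$\frac d{ds}\mathbb EF(y(s))=\mathbb E\Big[\langle\nabla F(y(s)),b\rangle+\frac12\langle\nabla^2F(y(s)),\Sigma\rangle\Big].$$
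Integrate over $s\in(0,1]$ with $x=x_{t-1}$, $b=rb_t/T$ and $\Sigma=r^2W_t/T$. ∎

### A.5 Proof of Theorem 1

Take $(b^\star,W^\star)$ from Claim 1 if $x_0$ is not stationary on average, and take $(0,0)$ otherwise. The usual telescoping bound for projected gradient descent, with (1), gives
$$\frac1T\sum_t\mathbb E\langle\mathbb E_t\nabla F(y_t),b_t-b^\star\rangle\le\frac\sigma{\sqrt T}+2\beta .$$

Next sum Lemma 2 over $t$. We have $\Psi(W_1)\le1+\log(1/\nu)$, $\Psi(W_{T+1})\ge-\log2$ and $Td\nu=1$. With $\iota_T=2+\log(2dT)$, this gives
$$\frac1T\sum_t\mathbb E\langle\mathbb E_t\nabla^2F(y_t),W_t-W^\star\rangle\le\frac{2\varsigma\iota_T}{\sqrt T}+\frac{4d\beta}a .$$
By Claim 2,
$$\mathbb E[F(x_T)-F(x_0)]\le\frac1T\sum_t\mathbb E\,m_t(b^\star,W^\star)+\frac{2r\sigma\sqrt d\,\iota_T}{\sqrt T}+3rd\beta .$$
For $T=\lceil Cd\sigma^2\iota^3/\bar\epsilon^2\rceil$, the last two terms sum to at most $\Gamma/40$.

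Let $\pi$ be the probability that the output is not stationary on average. Since $F(x^0)-\inf F\le\Delta_f+G\delta$, summing over the outer iterations gives
$$-(\Delta_f+G\delta)\le T_{\rm out}\,\Gamma\Big(\frac1{40}-\frac\pi2\Big).$$
Taking $T_{\rm out}=\lceil40(\Delta_f+G\delta)/\Gamma\rceil$ gives $\pi\le1/10$. The algorithm makes $2TT_{\rm out}$ queries, and $\Gamma\ge\delta\bar\epsilon/(288\iota)$. ∎

### A.6 Proof of Corollary 3

We estimate $\nabla f_\mu(x)$ by the multilevel method of Blanchet and Glynn (2015) and Asi et al. (2021).

The proximal objective is $\rho$-strongly convex. It is $2G$-Lipschitz on the closed ball of radius $\mu G$ about $x$, which contains its minimizer. After $k$ projected subgradient steps, a weighted average $\bar y_k$ of the iterates has objective gap at most $8G^2/(\rho k)$ (Bubeck, 2015, Theorem 3.9). Hence $g^{(j)}=(x-\bar y_{2^j})/\mu$ satisfies
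$$\|g^{(j)}\|\le G,\qquad\|g^{(j)}-\nabla f_\mu(x)\|\le8G\,2^{-j/2}.$$
With independent $B_j\sim\text{Bernoulli}(2^{-j})$, set
$$g(x)=g^{(0)}+\sum_{j=1}^J2^jB_j\big(g^{(j)}-g^{(j-1)}\big).$$
This estimator has mean $g^{(J)}$, second moment $O(G^2J)$ and expected cost $O(J)$. A choice $J=O(\log(2dG/\bar\epsilon))$ meets the bias requirement of Theorem 1.

Apply Theorem 1 to $f_\mu$ with tolerances $(\epsilon/2,\gamma,\delta')$. On success, $\|\nabla f_\mu(x)\|\le\epsilon/2+2\rho\delta'\le\epsilon$, and $\partial_\delta^2f_\mu(x)$ contains a matrix $H\succeq-\gamma I$. Stopping at ten times the expected cost adds at most $1/10$ to the failure probability. ∎

## B Proof of the Lower Bound

### B.1 Set-Up and Notation

Symbols in this appendix are local to it, and $o(\cdot)$ refers to $d\to\infty$. Put
$$\lambda=\log d,\quad\alpha=\lambda^{-3},\quad a=\alpha\sqrt d,\quad T=\lfloor d\lambda^{-5}\rfloor,\quad n=\lceil d\lambda^{-9/2}\rceil,$$
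$$c=40\sqrt{\lambda/d},\quad s=5\sqrt\lambda/a,\quad\vartheta=\lambda^{-13/8},\quad\Lambda=\lambda^{3/2}.$$
These choices give
$$\frac sc=\frac1{8\alpha},\qquad\frac{\vartheta^2}\alpha=o(1),\qquad\Lambda\vartheta=o(1),\qquad\frac\vartheta\alpha=o(\Lambda),\qquad n\lambda=o(\vartheta^2d).\tag{5}$$

Let $Q$ be the standard Gaussian tail function. Its hazard rate is at most $2a$ below $a$ and at least $a$ above $a$. So for $t\ge0$,
$$Q(a-t)\le Q(a)e^{2at},\qquad Q(a+t)\le Q(a)e^{-at}.\tag{6}$$

**The reference function.** Let $\Pi$ be a Poisson process on $\mathbb R^d$ whose intensity is $n/Q(a)$ times the standard Gaussian measure. For a finite set $P\subset\mathbb R^d$, define
$$h_P(y)=\max\Big\{1,\ \max_{p\in P}\frac{p^\top y}a\Big\},\qquad U(y)=\frac4\alpha(\|y\|-5).$$
Let $\psi(y)=\|y\|^2/2$ for $\|y\|\le4$, and $\psi(y)=4\|y\|-8$ otherwise. The reference function is
$$f_0=6\max\{h_\Pi,U\}-\psi .$$

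**The hidden direction.** Draw $v$ uniformly from the unit sphere, independently of $\Pi$, and write $y=y_\perp+y_vv$. Let
$$\Pi_v=\{p\in\Pi:\|p\|\le2\sqrt d,\ |p^\top v|\le5\sqrt\lambda\}.$$
Call $p\in\Pi_v$ *active* at $y$ if $p^\top y/a=h_{\Pi_v}(y)$. Let $P_y$ be the orthogonal projection onto the span of the active points. Define
$$\mathcal B=\{z\in v^\perp:\ \|P_{z+tv}\,v\|>\vartheta\text{ for some }|t|\le2c\}.$$

**Cutoffs.** We use the following result of Lasry and Lions (1986). If $D$ is bounded and $1$-Lipschitz on a Euclidean space and $\kappa>0$, then
$$\tilde D(x)=\sup_z\inf_y\Big[D(y)+\frac{\|y-z\|^2}{4\kappa}-\frac{\|z-x\|^2}{2\kappa}\Big]$$
is $1$-Lipschitz, has a $(1/\kappa)$-Lipschitz gradient, and satisfies $|\tilde D-D|\le\kappa$.

Apply it on $v^\perp$ with $D=\min\{\operatorname{dist}(\cdot,\mathcal B),c\}$ and $\kappa=c/5$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $\chi=\zeta(5\tilde D/c-1)$ and $\chi_1=\zeta(5\tilde D/c-3)$. Then:

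- $\chi=0$ on $\mathcal B$, and $\chi=\chi_1=1$ at distance at least $c$ from $\mathcal B$.
- $\chi_1=0$ wherever $\nabla\chi\ne0$.
- Both gradients are bounded by $C/c$ and are $(C/c^2)$-Lipschitz.

Let $\tau$ be the odd function with $\tau'=1$ on $[0,c]$, $\tau'(t)=2-t/c$ on $[c,2c]$, and $\tau'=0$ beyond $2c$. Let $\theta(t)=|t-\tau(t)|$. Then $|\tau(t)|\le\min\{|t|,3c/2\}$. Also $\theta''=|\tau''|$, which equals $1/c$ on $c<|t|<2c$ and $0$ elsewhere.

**The hard function.** Define
$$\Phi(y)=y_\perp+\chi(y_\perp)\tau(y_v)\,v,\qquad q(y)=2s\,\theta(y_v)+\frac\Lambda2\big(1-\chi_1(y_\perp)\big)\tau(y_v)^2,$$
$$f=6\max\{h_{\Pi_v}\circ\Phi-q,\ U\}-\psi .$$
The function $h_{\Pi_v}\circ\Phi-q$ is the maximum of the *pieces* $1-q$ and
$$\ell_p(y)=\frac{p^\top y_\perp}a+\sigma_p\,\chi(y_\perp)\tau(y_v)-q(y),\qquad\sigma_p=\frac{p^\top v}a\in[-s,s],\quad p\in\Pi_v .$$

### B.2 Auxiliary Lemmas

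**Lemma 5.** *There is a deterministic $K=C/\alpha$ such that $f$ is always $K$-Lipschitz and $K$-weakly convex, and $f(0)-\inf f\le K$. Moreover, $U$ strictly exceeds every piece when $\|y\|>10$.*

*Proof.* The bounds on the cutoffs give
$$\|\nabla q\|+\|\nabla\ell_p-p/a\|\le C(s+\Lambda c)=o(1),\tag{7}$$
and they show that the gradient of each piece is $C(s/c+\Lambda)$-Lipschitz. Also $\|p\|/a\le2/\alpha$, the function $U$ is convex, and $\psi$ is $4$-Lipschitz with a $1$-Lipschitz gradient. Taking maxima preserves Lipschitz and weak convexity constants, which proves the first two assertions.

We have $q\ge0$ and $\|\Phi(y)\|\le\|y\|$. For $\|y\|>10$, every piece is therefore at most $2\|y\|/\alpha<U(y)$, and $f(y)>0$. For $\|y\|\le10$ we have $f(y)\ge-26-o(1)$. Finally, $f(0)=6$. ∎

From now on $\mu=1/(2K)$.

**Lemma 6.** *If $\|\operatorname{prox}(x)\|<4$ and $f_\mu$ is twice differentiable at $x$, then $v^\top\nabla^2f_\mu(x)v\le-1/2$.*

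*Proof.* Let $y=\operatorname{prox}(x)$. Near $y$ the term $U$ is inactive and $\psi=\|\cdot\|^2/2$.

*Step 1: a direction along the face.* We find $u=v+e$, with $e\perp v$ and $\|e\|\le3\vartheta$, such that $\nabla\Phi(y)u$ is orthogonal to all points active at $\Phi(y)$. If $\chi(y_\perp)=0$, take $e=0$.

Otherwise $y_\perp\notin\mathcal B$, so $w=(I-P_{\Phi(y)})v$ satisfies $w^\top v=\|w\|^2\ge1-\vartheta^2$. Write $w/\|w\|^2=v+e_0$. Then $e_0\perp v$ and $\|e_0\|^2\le2\vartheta^2$. Put
$$e=ke_0,\qquad k=\frac{\chi\tau'}{1-\tau\,\nabla\chi^\top e_0}.$$
Since $|\tau\nabla\chi^\top e_0|\le C\vartheta$, we have $|k|\le2$. Moreover,
$$\nabla\Phi(y)u=e+(\chi\tau'+\tau\nabla\chi^\top e)\,v=k(v+e_0),$$
which is parallel to $w$. Thus all pieces attaining the maximum at $y$ have the same derivative along $u$, namely $-\nabla q(y)^\top u$.

*Step 2: curvature of the pieces.* Let dots denote derivatives along the line $y+tu$. The first derivatives of $\chi$ and $\chi_1$ are $O(\vartheta/c)$, and their second derivatives are $O(\vartheta^2/c^2)$. Almost everywhere on the line,
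$$\begin{aligned}\ddot\ell_p={}&\Big[\sigma_p\ddot\chi\tau+\tfrac\Lambda2\ddot\chi_1\tau^2+2\Lambda\dot\chi_1\tau\tau'\Big]\\&+\Big[2\sigma_p\dot\chi\tau'+\sigma_p\chi\tau''-\Lambda(1-\chi_1)(\tau'^2+\tau\tau'')-2s\theta''\Big].\end{aligned}$$
The piece $1-q$ is the case $\sigma_p=0$. The first bracket is $O(\vartheta^2/\alpha+\Lambda\vartheta)=o(1)$ by (5). The second bracket is nonpositive in each of three ranges of the coordinate along $v$:

- Below $c$ in absolute value, it equals $2\sigma_p\dot\chi-\Lambda(1-\chi_1)$. Either $\dot\chi=0$, or $\chi_1=0$ and the expression is at most $C\vartheta/\alpha-\Lambda<0$.
- Between $c$ and $2c$, it is at most $C\vartheta/\alpha+s/c+3\Lambda/2-2s/c<0$.
- Above $2c$, it is zero.

*Step 3: the envelope.* There are finitely many pieces, so those below the maximum at $y$ stay below it nearby. By Steps 1 and 2, for small $t$,
$$f(y+tu)+f(y-tu)-2f(y)\le(o(1)-\|u\|^2)t^2\le-\tfrac34t^2 .$$
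Use $y\pm tu$ as candidates in the definition of $f_\mu(x\pm tv)$. This gives
$$f_\mu(x+tv)+f_\mu(x-tv)-2f_\mu(x)\le-\tfrac34t^2+\frac{\|e\|^2}\mu t^2\le-\tfrac12t^2,$$
since $\|e\|^2/\mu=O(\vartheta^2/\alpha)=o(1)$. ∎

### B.3 The Direction Stays Hidden

**Lemma 7.** *Run an algorithm on $f_0$ with a local oracle. Let $y_1,\dots,y_T$ be its queries and $y_{T+1}$ its output. With probability $1-o(1)$ over $\Pi$, $v$ and the algorithm, the following hold for every $i\le T+1$:*

1. *$f=f_0$ on a neighborhood of $y_i$.*
2. *Some $p\in\Pi_v$ has $p^\top y_i\ge a\|y_i\|$.*

*Proof.* The run is independent of $v$. We first establish properties of $\Pi$, and then draw $v$.

*Step 1: exploring $\Pi$.* Let $\hat y_i=y_i/\|y_i\|$, or any fixed unit vector if $y_i=0$. At time $i$, lower the level $t$ of the half-space $\{p:p^\top\hat y_i\ge t\}$ until it contains a point of $\Pi$ that has not yet been revealed. Reveal that point, and call the half-space *swept*. If no point remains, sweep the whole space.

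The revealed points determine $f_0$ near $y_i$, and hence the oracle's answer. By induction, conditional on the history, the unrevealed points form a Poisson process with the original intensity on the unswept region. Each sweep adds intensity mass that is stochastically dominated by a unit exponential variable. As $T=o(n)$, the total swept mass is at most $n/4$ with probability $1-o(1)$.

By (6), the total intensity is at most $2ne^{2a^2}=e^{o(d)}$. A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. So with probability $1-o(1)$, all points of $\Pi$ have norm at most $2\sqrt d$.

*Step 2: the unrevealed points at time $i$.* Condition on the history before sweep $i$, and suppose that the swept mass is at most $n/4$. Call the unrevealed points *fresh*. Complete them to a full Poisson process by adding independent points in the swept region.

Order the completed process by the heights $t_j=p_j^\top\hat y_i$, so that $t_1>t_2>\cdots$. The components $\xi_j$ orthogonal to $\hat y_i$ are independent standard Gaussian vectors. For a finite set $S$ of ranks, let $\Xi_S$ be the matrix with rows $\xi_j$, $j\in S$, and let $\operatorname{wt}(S)=\sum_{j\in S}\log(j+1)$. Note that
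$$\sum_Se^{-2\operatorname{wt}(S)}=\prod_{j\ge1}\big(1+(j+1)^{-2}\big)<2.\tag{8}$$
The following events hold with probability $1-o(1/d)$.

- **(a)** At least $n/2$ fresh points have height at least $a$. Their number is Poisson with mean at least $3n/4$.
- **(b)** $t_j<a-\log(j/2n)/(2a)$ for all $j\ge2n$. By (6), the number of points above this level is Poisson with mean at most $j/2$. It reaches $j$ with probability at most $(e/4)^{j/2}$.
- **(c)** $t_1\le3a/2$. By (6), this fails with probability at most $ne^{-a^2/2}$.
- **(d)** $\|\Xi_S\|^2\le C(d+\operatorname{wt}(S))$ for all $S$. Apply the Gaussian bound $\Pr(\|\Xi_S\|>\sqrt d+\sqrt{|S|}+t)\le e^{-t^2/2}$ with $t^2/2=d+2\operatorname{wt}(S)$, and sum using (8).

So with probability $1-o(1)$ they hold at every time $i$. Let $I$ be the set of ranks of the fresh points in (a). By (b), all these ranks are below $2n$.

*Step 3: drawing $v$.* Fix everything above. For a fixed vector $z$, we have $\Pr(|z^\top v|>t)\le2e^{-dt^2/(2\|z\|^2)}$. A union bound gives the following with probability $1-o(1)$.

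- **(e)** All revealed points, and all points with ranks in $I$ at each time, belong to $\Pi_v$. There are at most $d^2$ such points.
- **(f)** $|y_i^\top v|\le c/2$ whenever $\|y_i\|\le10$.

At each time $i$, consider the subspaces spanned by all revealed points together with $\{p_j:j\in S\}$, where $\operatorname{wt}(S)\le17n\lambda$. Each has dimension at most $26n\lambda$. By (8), there are at most $2e^{34n\lambda}$ of them. By (5) and concentration on the sphere, the projection of $v$ onto any one of them has norm above $\vartheta$ with probability $e^{-\Omega(\vartheta^2d)}$. Using (5) again, with probability $1-o(1)$:

- **(g)** The projection of $v$ onto every one of these subspaces has norm at most $\vartheta$.

Assertion 2 follows from (a) and (e).

*Step 4: active points near a query.* Let $\|y-y_i\|\le4c$. We show that the ranks of the fresh points active at $y$ have total weight at most $17n\lambda$.

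If $\|y_i\|\le1/2$, then by (c) every fresh point has $p^\top y\le3a/4+8c\sqrt d<a$. So none is active.

Otherwise, $y$ is a positive multiple of $\hat y_i+w$, where $w\perp\hat y_i$ and $\|w\|\le10c$. In particular $a^2\|w\|^2\le C\lambda^{-5}$. Since $\operatorname{wt}(I)\le d$, (a) and (d) give some $j_0\in I$ with
$$|\xi_{j_0}^\top w|\le C\|w\|\sqrt{d/n}\le\frac{C\lambda^{-1/4}}a\le\frac1{2a}.$$
The point $p_{j_0}$ lies in $\Pi_v$. Hence every active fresh point satisfies $t_j+\xi_j^\top w\ge a-1/(2a)$.

Let $S$ consist of the ranks $j\ge16n$ of active fresh points. By (b), each of them has $\xi_j^\top w\ge\log(j/2n)/(4a)$. For these ranks we also have $\log(j+1)\le\lambda\log^2(j/2n)$. Therefore (d) gives
$$\operatorname{wt}(S)\le16\lambda a^2\|\Xi_Sw\|^2\le C\lambda^{-4}\big(d+\operatorname{wt}(S)\big).$$
Thus $\operatorname{wt}(S)\le2C\lambda^{-4}d\le n\lambda$. The ranks below $16n$ have total weight at most $16n\lambda$, which proves the bound.

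*Step 5: agreement with $f_0$.* If $\|y_i\|>10$, both functions equal $6U-\psi$ near $y_i$.

Suppose $\|y_i\|\le10$. By Step 4 and (g), $\|P_yv\|\le\vartheta$ for every $y$ within distance $4c$ of $y_i$. With (f), this shows that $(y_i)_\perp$ has distance at least $2c$ from $\mathcal B$. So near $y_i$ we have $\chi=\chi_1=1$ and $\tau(y_v)=y_v$. Hence $\Phi$ is the identity and $q=0$ there.

Finally, every point of $\Pi$ that attains $h_\Pi(y_i)$ has been revealed, and so lies in $\Pi_v$. Therefore $h_{\Pi_v}=h_\Pi$ near $y_i$, which proves Assertion 1. ∎

### B.4 Proof of Theorem 4

The instance is $f/K$. By Lemma 5 it satisfies Assumption 1 with $G=\rho=\Delta_f=1$. Its envelope with parameter $1/2$ is $f_\mu/K$. Since $K$ is deterministic, Lemma 7 applies to the rescaled functions as well.

On the event of Lemma 7, induction on the queries shows that the algorithm has the same transcript on $f/K$ as on $f_0/K$. It therefore outputs $x=y_{T+1}$. Suppose that $\|\nabla f_\mu(x)\|\le K\epsilon$, as otherwise the output already fails. Then $y=\operatorname{prox}(x)$ satisfies $\|y-x\|\le\epsilon/2=o(\alpha)$.

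**Case 1: $\|x\|\ge3$.** The subgradient $\nabla f_\mu(x)\in\partial f(y)$ has the form $6g-\nabla\psi(y)$. Here $g$ is a convex combination of gradients of those pieces, and possibly $U$, that attain the maximum at $y$. The radial derivative of $U$ exceeds $1$.

A piece can attain the maximum only if $\|y\|\le10$. In that range $q(y)=o(1)$, and $\ell_p(y)=p^\top y/a+o(1)$ uniformly in $p$. By Assertion 2 of Lemma 7, the largest piece has value at least
$$\|x\|-\frac2\alpha\|x-y\|-o(1)=\|y\|-o(1).$$
So the piece $1-q$ does not attain the maximum. By (7), every $\ell_p$ that does has radial derivative at least $1-o(1)$. Hence
$$\|\nabla f_\mu(x)\|\ge6-4-o(1)>1.$$
This contradicts $K\epsilon=O(1/\lambda)$.

**Case 2: $\|x\|<3$.** The map $\operatorname{prox}=\mathrm{id}-\mu\nabla f_\mu$ is $2$-Lipschitz. So $\|\operatorname{prox}(x')\|<4$ for all $x'\in\mathbb B(x,1/4)$, and Lemma 6 applies throughout this ball. Its inequality is preserved by limits and convex combinations. Thus
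$$v^\top Av\le-\frac1{2K}<-\gamma\qquad\text{for every }A\in\partial_\delta^2(f_\mu/K)(x),$$
and $x$ violates Definition 1.

The algorithm therefore fails with probability $1-o(1)$ over its own randomness and that of $(\Pi,v)$. For large $d$, some fixed $(\Pi,v)$ makes it fail with probability at least $9/10$. ∎
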